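\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Simple Proof of the Universalities of\\ Weighted Polynomial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel method can recover an arbitrary function or probability distribution only if its kernel is rich enough. The main theorem of a note of Wang and Zhang says that a weighted polynomial kernel stays characteristic when finitely many of its terms are deleted, and stays $C_0$-universal if the constant term is kept. Their proof uses a Gaussian bound on the weight that does not follow from the hypotheses. We give a short, self-contained proof of the full theorem by the Poisson formula for polynomials and one partial fraction expansion. It needs no distributions, no entire functions and no theorem on weighted approximation. It also shows that the weight need not be even or monotone.
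\end{abstract}

\section{Introduction}

A kernel method builds its predictions from the sections $K(x,\cdot)$ of a reproducing kernel $K$, that is, of a symmetric positive-definite function of two inputs. It is natural to ask whether these sections can approximate every target function, and whether they can tell any two probability distributions apart. We study both questions on the real line. Write $C_0(\bR)$ for the real continuous functions that tend to zero at infinity, with the maximum norm.

\begin{definition}
Suppose that all sections of a bounded reproducing kernel $K$ lie in $C_0(\bR)$. The kernel is $C_0$-universal if they span a dense subspace of $C_0(\bR)$. It is characteristic if every Borel probability measure $\mathbb P$ is determined by the function $\int_\bR K(\cdot,y)\,d\mathbb P(y)$.
\end{definition}

Universality on compact sets was studied in \cite{Steinwart,Micchelli}, and the two notions above in \cite{Sriper}. Wang and Zhang \cite{WZ} considered the weighted polynomial kernels
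\begin{equation}\label{kernel}
K_\omega(x,y):=\sum_{n=0}^\infty\alpha_n\,\omega(x)x^n\,\omega(y)y^n,\quad x,y\in\bR.
\end{equation}
Their main result \cite[Theorem 4.5]{WZ} assumes that $\omega$ is even, is non-increasing on $[0,\infty)$, and meets Pollard's conditions \cite{Pollard} for the denseness of weighted polynomials. It concludes that $K_\omega$ is characteristic if only finitely many $\alpha_n$ vanish, and $C_0$-universal if in addition $\alpha_0>0$.

The argument in \cite{WZ} extends a Fourier transform to an entire function, finds it to be a polynomial, and then appeals to distribution theory. The extension rests on the bound $\omega(x)\le e^{-c(1+x^2)}$ for large $|x|$. As Section 4 shows, an admissible weight need not decay even exponentially, so that argument covers only part of the theorem. The whole theorem can be deduced from two results on Bernstein's approximation problem. One is Pollard's theorem. The other is Mergelyan's theorem \cite{Mergelyan}, which we know through its statement in \cite[Section 1]{Bakan}: if polynomials are dense for a weight that is positive on an uncountable set, they remain dense when the weight is multiplied by $(1+x^2)^N$. That deduction leaves all the work to the two quoted theorems.

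This note gives a direct proof that uses neither of them. Its tools are classical. Cauchy transforms, difference quotients of polynomials, and the Poisson formula for polynomials without zeros in a half-plane are standard in the work of Akhiezer, Mergelyan and Pollard; see \cite[Chapter VI]{Koosis} and \cite[Section 2]{Lubinsky}. What we add is to use $N$ poles at different heights in place of one. Together they absorb the factor $x^N$ caused by the missing terms, and the highest pole dominates the others. Section 2 verifies two textbook facts, and Section 3 contains the proof. Section 4 comments on the hypotheses and is not needed for the proof.

\section{Poisson Integrals and Borel Measures}

We collect here the two facts about the Poisson kernel
$$
P_z(x):=\frac1\pi\,\frac{\im z}{|x-z|^2}=\frac1\pi\im\frac1{x-z},\quad x\in\bR,\ \im z>0,
$$
that will be used. Let $\cB(\bR)$ denote the finite real signed Borel measures on $\bR$.

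\begin{lemma}\label{poisson}
\begin{description}
\item[(i)] If a complex polynomial $q$ has no zeros in the closed upper half-plane, then
$$
\log|q(z)|=\int_\bR P_z(x)\log|q(x)|\,dx,\quad \im z>0.
$$
\item[(ii)] If $\sigma\in\cB(\bR)$ and $\int_\bR P_z\,d\sigma=0$ whenever $\im z>0$, then $\sigma=0$.
\end{description}
\end{lemma}
\begin{proof}
For (i), choose a branch of $\log q$ on the closed upper half-plane and integrate $\log q(\zeta)/((\zeta-z)(\zeta-\bar z))$ around the upper half-disc of radius $R$. The only pole inside is $z$, and the arc contributes $O(R^{-1}\log R)$. Let $R\to\infty$ and take real parts.

For (ii), let $f\in C_0(\bR)$ and $y>0$. By Fubini's theorem,
$$
0=\int_\bR f(s)\int_\bR P_{s+iy}(x)\,d\sigma(x)\,ds=\int_\bR\int_\bR\frac{f(x+yt)}{\pi(1+t^2)}\,dt\,d\sigma(x).
$$
As $y\to0$, dominated convergence gives $\int_\bR f\,d\sigma=0$.
\end{proof}

\section{Weighted Polynomial Kernels}

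We work under the standing assumptions of \cite{WZ}. Let $\bZ_+:=\{0,1,2,\dots\}$. The weight $\omega$ is continuous and nonnegative, and $\omega x^n\in C_0(\bR)$ for every $n\in\bZ_+$. The coefficients $\alpha_n$ are nonnegative and
$$
\sum_{n=0}^\infty\sqrt{\alpha_n}\,\max_{x\in\bR}\omega(x)|x|^n<\infty.
$$
Thus (\ref{kernel}) converges uniformly on $\bR^2$ to a bounded kernel whose sections lie in $C_0(\bR)$. Put $\supp\alpha:=\{n\in\bZ_+:\alpha_n>0\}$. Pollard's conditions are:
\begin{description}
\item[(P1)] $\omega$ is positive everywhere;
\item[(P2)] $\displaystyle\int_\bR\frac{\log\omega(x)}{1+x^2}\,dx=-\infty$;
\item[(P3)] for some real polynomials $p_n$, the functions $p_n\omega$ are uniformly bounded on $\bR$ and tend to $1$ pointwise.
\end{description}

They supply polynomials that stay under control on the real line and grow faster at higher points of the upper half-plane, as the exponentials $e^{-inz}$ do.

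\begin{lemma}\label{growth}
Under {\rm (P1)--(P3)} there are complex polynomials $q_n$ and a constant $M$ such that $|q_n|\omega\le M$ on $\bR$ and, as $n\to\infty$,
\begin{equation}\label{ratio}
|q_n(z)|\to\infty\quad\mbox{and}\quad\frac{q_n(w)}{q_n(z)}\to0\quad\mbox{whenever }\im z>\im w>0.
\end{equation}
\end{lemma}
\begin{proof}
The zeros of $1+p_n^2$ come in non-real conjugate pairs. Keeping those in the lower half-plane gives a polynomial $q_n$ with $|q_n|^2=1+p_n^2$ on $\bR$. By (P3) and the boundedness of $\omega$, there is a constant $M$ such that
\begin{equation}\label{bounds}
1\le|q_n|\le M/\omega\quad\mbox{and}\quad\lim_{n\to\infty}|q_n|\ge1/\omega\quad\mbox{on }\bR.
\end{equation}
Lemma \ref{poisson}(i) gives $|q_n(w)|\ge1$ and
$$
\log\left|\frac{q_n(z)}{q_n(w)}\right|=\int_\bR\bigl(P_z(x)-P_w(x)\bigr)\log|q_n(x)|\,dx.
$$
So it suffices to show that this integral tends to $+\infty$.

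As $|x|\to\infty$, the function $\pi(1+x^2)(P_z(x)-P_w(x))$ tends to $\im z-\im w>0$. Hence there are $c,R>0$ with $P_z(x)-P_w(x)\ge c/(1+x^2)$ for $|x|>R$. The integral over $[-R,R]$ is bounded in $n$ by (\ref{bounds}), because $\omega$ is continuous and positive. By Fatou's lemma, (\ref{bounds}) and (P2), the integral over $|x|>R$ has lower limit at least
$$
c\int_{|x|>R}\frac{\log(1/\omega(x))}{1+x^2}\,dx=+\infty.
$$
This proves (\ref{ratio}).
\end{proof}

We come to the theorem of Wang and Zhang, stated without their assumption that $\omega$ is even and non-increasing on $[0,\infty)$. (The set $\bZ_+\setminus\supp\alpha$ is misprinted as $\bZ\setminus\supp\alpha$ in \cite{WZ}.)

\begin{theorem}\label{main}
Suppose that $\omega$ satisfies {\rm (P1)--(P3)} and that $\bZ_+\setminus\supp\alpha$ is finite. Then $K_\omega$ is characteristic. It is $C_0$-universal if and only if $\alpha_0>0$.
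\end{theorem}
\begin{proof}
Let $\mu\in\cB(\bR)$ satisfy
\begin{equation}\label{kill}
\int_\bR K_\omega(x,y)\,d\mu(y)=0\quad\mbox{for all }x\in\bR.
\end{equation}
We claim that $\mu$ is a multiple of the point mass $\delta_0$. Integrating (\ref{kill}) against $d\mu(x)$ and using the uniform convergence of (\ref{kernel}), we get
\begin{equation}\label{squares}
\sum_{n=0}^\infty\alpha_n\left(\int_\bR x^n\omega(x)\,d\mu(x)\right)^2=0.
\end{equation}
Choose $N\ge1$ with $\alpha_n>0$ for all $n\ge N$. Then the finite measure $d\sigma:=x^N\omega\,d\mu$ annihilates every polynomial. In particular, it annihilates $(q_n(x)-q_n(z))/(x-z)$, where the $q_n$ come from Lemma \ref{growth}. For $\im z>0$ this says that
\begin{equation}\label{quotient}
\int_\bR\frac{q_n(x)}{x-z}\,d\sigma(x)=q_n(z)F(z),\quad\mbox{where }F(z):=\int_\bR\frac{d\sigma(x)}{x-z}.
\end{equation}

Fix such a $z$. Put $z_j:=z/j$ for $1\le j\le N$, and $r(x):=\prod_{j=1}^N(x-z_j)$. The partial fraction expansion $1/r(x)=\sum_j1/(r'(z_j)(x-z_j))$ and (\ref{quotient}) give
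\begin{equation}\label{key}
\sum_{j=1}^N\frac{q_n(z_j)F(z_j)}{r'(z_j)}=\int_\bR q_n(x)\omega(x)\,\frac{x^N}{r(x)}\,d\mu(x).
\end{equation}
The right side is bounded in $n$, since $|q_n|\omega\le M$ and $x^N/r(x)$ is bounded on $\bR$. Divide (\ref{key}) by $q_n(z)$ and let $n\to\infty$. By (\ref{ratio}), the right side and all terms with $j\ge2$ tend to zero, leaving $F(z)/r'(z)=0$. Thus $F$ vanishes on the upper half-plane. Taking imaginary parts and applying Lemma \ref{poisson}(ii), we obtain $\sigma=0$. As $x^N\omega(x)\ne0$ for $x\ne0$, it follows that $\mu=a\delta_0$ for some $a\in\bR$, as claimed.

If two probability measures give the same function $\int_\bR K_\omega(\cdot,y)\,d\mathbb P(y)$, their difference $\mu$ satisfies (\ref{kill}), and $a=\mu(\bR)=0$. So $K_\omega$ is characteristic. If $\alpha_0>0$, then (\ref{squares}) gives $a\,\omega(0)=0$, so (\ref{kill}) has only the solution $\mu=0$. By the Hahn--Banach and Riesz representation theorems, $K_\omega$ is $C_0$-universal. If $\alpha_0=0$, it is not, because all its sections vanish at the origin.
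\end{proof}

\section{Monotone Weights}

This section returns to the even weights, non-increasing on $[0,\infty)$, that are considered in \cite{WZ}. We first explain why the Fourier transform had to be replaced. Let
$$
\omega(x):=\prod_{k=2}^\infty\left(1+\frac{x^2}{a_k^2}\right)^{-1},\quad a_k:=k\log k.
$$
This weight is positive, continuous, even and decreasing on $[0,\infty)$, and it decays faster than every power. The partial products of $1/\omega$ verify (P3). Lemma \ref{poisson}(i), with $q(x)=1-ix/a_k$ and $z=i$, verifies (P2):
$$
\int_\bR\frac{\log(1/\omega(x))}{1+x^2}\,dx=2\pi\sum_{k=2}^\infty\log\left(1+\frac1{a_k}\right)=+\infty.
$$
On the other hand, for each $\varepsilon>0$ we have $a_k\ge k/\varepsilon$ for all but finitely many $k$, and
$$
\sum_{k=1}^\infty\log\left(1+\frac{\varepsilon^2x^2}{k^2}\right)\le\int_0^\infty\log\left(1+\frac{\varepsilon^2x^2}{t^2}\right)dt=\pi\varepsilon|x|.
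$$
Hence $\log(1/\omega(x))=o(|x|)$ as $|x|\to\infty$, and the Gaussian bound of \cite{WZ} fails. For $d\mu=dx/(1+x^2)$, the integral $\int_\bR\omega(x)e^{ix\zeta}d\mu(x)$ does not converge absolutely at any non-real $\zeta$.

Replacing analyticity by quasi-analyticity does not recover the full theorem either. Pollard's theorem \cite{Pollard} states that (P1)--(P3) hold exactly when the functions $\omega x^n$, $n\in\bZ_+$, span a dense subspace of $C_0(\bR)$. Borichev \cite{Borichev} constructed an even monotone weight with this denseness property for which the largest minorant of $\log(1/\omega)$ that is convex in $\log|x|$ has a finite integral against $dx/(1+x^2)$. The derivatives of the Fourier transform of $\omega\,d\mu$ are bounded in terms of $M_n:=\max_x\omega(x)|x|^n$. Since $\sup_n\log(|x|^n/M_n)$ is a minorant of the kind just described, the $M_n$ of Borichev's weight fail the Denjoy--Carleman condition.

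We close by noting that monotonicity does offer a real-variable shortcut to a reader who is willing to quote Pollard's theorem. Let $\mu$ and $N$ be as in the proof of Theorem \ref{main}, and let $g$ be continuous with compact support in $\bR\setminus\{0\}$. Choose polynomials $r_k$ with $\omega(g-r_k)\to0$ uniformly. Because $\omega(x)\le\omega(tx)$ for $0\le t\le1$, the function
$$
G(t):=\int_\bR g(tx)\omega(x)\,d\mu(x),\quad 0\le t\le1,
$$
is the uniform limit of $\int_\bR r_k(tx)\omega(x)\,d\mu(x)$. By (\ref{squares}), these are polynomials in $t$ of degree less than $N$, and therefore so is $G$. But $|g(x)|\le A|x|^N$ for some constant $A$, so $G(t)=O(t^N)$ as $t\to0$. Hence $G=0$, and $G(1)=0$ for all such $g$ shows again that $\mu$ is concentrated at the origin.

\begin{thebibliography}{99}

\bibitem{Bakan} A. Bakan and J. Prestin, Smoothing of weights in the Bernstein approximation problem, arXiv:1611.06708 (2016).

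\bibitem{Borichev} A. Borichev, On weighted polynomial approximation with monotone weights, {\it Proc. Amer. Math. Soc.} {\bf 128} (2000), 3613--3619.

\bibitem{Koosis} P. Koosis, {\it The Logarithmic Integral I}, Cambridge University Press, Cambridge, 1988.

\bibitem{Lubinsky} D. S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, {\it Surv. Approx. Theory} {\bf 3} (2007), 1--105.

\bibitem{Mergelyan} S. N. Mergelyan, Weighted approximations by polynomials (in Russian), {\it Uspekhi Mat. Nauk} {\bf 11} (1956), no.~5, 107--152.

\bibitem{Micchelli} C. A. Micchelli, Y. Xu and H. Zhang, Universal kernels, {\it J. Mach. Learn. Res.} {\bf 7} (2006), 2651--2667.

\bibitem{Pollard} H. Pollard, Solution of Bernstein's approximation problem, {\it Proc. Amer. Math. Soc.} {\bf 4} (1953), 869--875.

\bibitem{Sriper} B. K. Sriperumbudur, K. Fukumizu and G. R. G. Lanckriet, Universality, characteristic kernels and RKHS embedding of measures, {\it J. Mach. Learn. Res.} {\bf 12} (2011), 2389--2410.

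\bibitem{Steinwart} I. Steinwart, On the influence of the kernel on the consistency of support vector machines, {\it J. Mach. Learn. Res.} {\bf 2} (2001), 67--93.

\bibitem{WZ} B. Wang and H. Zhang, Universalities of reproducing kernels revisited, arXiv:1310.5543 (2013).

\end{thebibliography}

\end{document}
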